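# Sharp Sample Thresholds for Federated Clustering with an Unknown Number of Overlapping Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a federation in which each client holds $N$ samples from a mixture of at most $k$ out of $K$ shared unit-covariance Gaussians. The number $K$, the centers, the local cluster sets and the local weights are unknown. The centers are only $\Delta\le1$ apart, so the clusters overlap. Let $n$ bound the size of the problem, and fix $k\ge2$ and a lower bound on the local weights. We prove that polynomially many clients can determine $K$ if and only if, up to constant factors,

$$N\;\gtrsim\;\frac{\log n}{\Delta^{4}}+\frac{1}{(\log n)^{4k-3}\,\Delta^{4k-2}}.$$

A polynomial-time federated algorithm attains this threshold without initialization and also locates every center. The lower bound holds even for a server that sees all raw data. We also prove that the threshold for a client to identify its own clusters is $\Delta^{-4}\log n+\Delta^{-(4k-2)}$. At small separations, a federation can therefore count clusters that its clients could not identify in their own data even if they were given the true centers.

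## 1 Introduction

A manufacturer that monitors equipment at many sites wants to know how many distinct fault types occur in its fleet. Each site sees a few of them, has few unlabeled measurements, and keeps those measurements locally. Different faults may also have nearly identical signatures.

Ibrahim, Gebraeel and Xie (2026) model this situation as a federated mixture with heterogeneous local cluster sets. They pose two tasks: to **infer the global number of clusters** and to **determine which clusters each client holds**. For isotropic Gaussians, their guarantee for `FedGEM` requires well-separated clusters, known local counts and weights, an initialization near the truth, and a local sample size polynomial in the dimension. Under those conditions each client can already estimate its own centers, and the server only has to match them. Their experiments suggest that heterogeneity remains useful when clusters overlap, but their theory does not cover this case.

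This paper determines **how much local data is necessary and sufficient for both tasks when the clusters overlap**.

**Contributions.**

1. We give a polynomial-time algorithm, `FedResolve`, that recovers $K$ exactly and locates every center (Theorem 1). For any fixed $\Delta>0$, it uses a number of samples per client that is **logarithmic in the size of the problem**.
2. We prove a **matching lower bound at every separation** $1/n\le\Delta\le1$ (Theorem 2). There is no gap between the statistical and the computational threshold.
3. We find the **sharp threshold for cluster memberships** (Theorem 3). It exceeds the counting threshold by a factor as large as $(\log n)^{4k-3}$. An optimal counting method therefore cannot rely on each client first resolving its own clusters.

## 2 Related Works

**Federated Clustering.** Dennis et al. (2021) showed that heterogeneity weakens the separation needed for clustering when $K$ is known. Their clusters are still well separated. Zhang et al. (2025) and Ibrahim et al. (2026) allow an unknown $K$. Goyal et al. (2026) also estimate the local counts, and evaluate the resulting pipeline empirically. We know of no earlier sample threshold for federated counting with overlapping clusters.

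**A Single Mixture.** The minimax Wasserstein rate for a $k$-component Gaussian mixture is $N^{-1/(4k-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020) and $(d/N)^{1/4}+N^{-1/(4k-2)}$ in $\mathbb R^d$ (Doss et al., 2023). In the worst case, one client therefore needs $d\Delta^{-4}+\Delta^{-(4k-2)}$ samples to reach accuracy $\Delta$. Our results show that collaboration replaces $d$ by $\log n$ and, for counting, divides the second term by $(\log n)^{4k-3}$. Gassiat and Naulet (2026) study order estimation from a single mixture. Discarding the client identities is costly: below separation $\sqrt{\log K}$, a pooled mixture can require superpolynomially many samples (Regev and Vijayaraghavan, 2017).

**Grouped Samples.** Vandermeulen and Scott (2019) and Wei and Nguyen (2022) study groups that are each drawn from one of finitely many distributions. Here each group has its own mixture, with arbitrary weights. For populations of binomial parameters, Vinayak et al. (2019) found that many groups improve accuracy by a logarithmic factor. Our second term reflects a related effect.

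**Tools.** Our dimension reduction uses the implicit moment tensors of Liu and Li (2022) and Diakonikolas and Kane (2024), with a truncation like that of Bakshi et al. (2025), and random contractions in the spirit of Barak et al. (2015). Do and Dao (2026) combine such tensors with covers for density estimation. Our resolution step uses the matrix pencil identity (Hua and Sarkar, 1990), interpolation with localized kernels (Kunis and Potts, 2007), and the Christoffel function (Lasserre and Pauwels, 2019). The lower bounds use moment matching. The main new ingredients are Propositions 2 and 3. We prove every form of these tools that we need.

## 3 Problem Setting

There are $K$ unknown centers $\theta_1,\dots,\theta_K\in\mathbb R^d$. The *type* of a client is a probability measure $\mu=\sum_{i\in S}\pi_i\delta_{\theta_i}$, where $S\subseteq[K]$ is its cluster set. The types of the $G$ clients are drawn independently from an unknown distribution $\Pi$. Given its type, a client observes $N$ independent samples from $P_\mu=\sum_{i\in S}\pi_i\,\mathcal N(\theta_i,I_d)$. An *instance* consists of the centers and $\Pi$, subject to the following assumptions.

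**Assumption 1 (Local Structure).** Every type has $|S|\le k$ and $\pi_i\ge w$ for $i\in S$. Here $k\ge2$ and $0<w<1/k$ are fixed.

**Assumption 2 (Separation).** $\|\theta_i-\theta_j\|\ge\Delta$ for $i\ne j$, where $0<\Delta\le1$.

**Assumption 3 (Size).** Each of $K$, $d$, $\max_i\|\theta_i\|$ and $1/\Delta$ is at most $n$. Moreover, $\Pr(i\in S)\ge1/n$ for every $i\in[K]$.

**Remark 1.** The algorithm knows only $k,w,\Delta,n$. There is no diversity or genericity assumption on the cluster sets or weights, and cluster frequencies may differ by a factor of $n$.

Write $\lambda=\log n$. The two thresholds are

$$N_{\rm count}=\frac{\lambda}{\Delta^4}+\frac{\lambda}{(\lambda\Delta)^{4k-2}},\qquad N_{\rm memb}=\frac{\lambda}{\Delta^4}+\frac1{\Delta^{4k-2}}.$$

Unless stated otherwise, constants, including those in $\lesssim$ and $n^{O(1)}$, depend only on $k$ and $w$. We take $n$ larger than such a constant. Running time counts real arithmetic operations, including standard linear algebra and elementary functions.

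For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let $\mu_V$ be the image of $\mu$ under $P_V$. For measures on $V$, put

$$\hat\mu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\mu(x),\qquad\|\mu-\nu\|_*=\sup_{\xi\in V,\ \|\xi\|\le1}|\hat\mu(\xi)-\hat\nu(\xi)|.$$

## 4 Overview of the `FedResolve` Algorithm

The algorithm has two stages. The **cover stage** lets each client find a subspace of dimension at most $k$ that nearly contains its centers. This costs $\lambda/\Delta^4$ samples per client. In the **resolution stage**, each client locates its centers in such a subspace, but only to accuracy

$$s=\min\{\lambda\Delta,\ \Delta^{2/(2k-1)}\}\in[\Delta,1].$$

The server gains the remaining factor $s/\Delta\le\lambda$ by averaging statistics of degree $O(\lambda)$ over clients. With $\varepsilon=s^{2k-1}$, we have $N_{\rm count}\asymp\lambda/\varepsilon^2$.

### 4.1 Client Computations

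A client runs tests on the first half of its data and computes statistics on the second half.

A finite list $\mathcal L\subset\mathbb R^d$ is a *$\rho$-cover* if every center is within $\rho$ of $\mathcal L$. For each $k$-tuple from $\mathcal L$, fix a subspace of dimension $\min(k,d)$ containing it. Let $\mathcal V(\mathcal L)$ be the family of these subspaces. For any cluster set $S$, all centers in $S$ are within $\rho$ of a common $V\in\mathcal V(\mathcal L)$.

**Subspace test for $(V,\mathcal L,\rho)$.** For each $y\in\mathcal L\setminus V$, let $u$ be the unit vector along $y-P_Vy$. The client passes if, for every such $u$, the sample mean of $\langle u,x\rangle^2$ is at most $1+2\rho^2$.

**Lemma 1 (Subspace Test).** *Let $\mathcal L$ be a $\rho$-cover and $B=2+2/\sqrt w$. Except with probability $2|\mathcal L|\exp(-cN\min(\rho^4,1))$, a client passes if all its centers are within $\rho$ of $V$, and fails if one is farther than $B\rho$ from $V$.* (Proof in Appendix B.1.)

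**Fourier test for $(V,\nu)$ at level $\alpha$.** Let $F(\xi)$ be the sample mean of $e^{\|\xi\|^2/2+\mathrm i\langle\xi,x\rangle}$. The client passes if $|F-\hat\nu|\le\alpha/2$ on an $\alpha/(100n)$-net of the unit ball of $V$.

**Lemma 2 (Fourier Test).** *Let $\dim V\le k$ and $t\ge1$, and suppose the test uses at least $Ct/\alpha^2$ samples. With probability at least $1-e^{-t}$, simultaneously for all probability measures $\nu$ on the ball of radius $2n$ in $V$,*

$$\|\mu_V-\nu\|_*\le\alpha/4\ \Longrightarrow\ \text{pass}\ \Longrightarrow\ \|\mu_V-\nu\|_*\le\alpha.$$

(Proof in Appendix B.1.)

### 4.2 Server Computations

The cover stage is summarized by the following result. Put $\rho_*=\Delta/(40B)$.

**Proposition 1 (Cover).** *If $N\ge C\lambda/\Delta^4$, the server can compute a $\rho_*$-cover of size $n^{O(1)}$, with probability at least $1-n^{-2}$, using $n^{O(1)}$ clients and time.* (Proof in Appendix B.2.)

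The cover contains many spurious points, so it does not determine $K$. The resolution stage groups clients by a candidate measure $\nu$ and treats each group according to the geometry of $\nu$.

Let $\nu$ have at most $k$ atoms $c_1,c_2,\dots$. Define

$$R=\max\{s,\min(\operatorname{diam}\operatorname{supp}\nu,1)\},\qquad\delta=\min\{s,\min_{i\ne j}\|c_i-c_j\|\},$$

except that $\delta=0$ if $\nu$ has fewer than $k$ atoms. Put $\omega=\delta/R\in[0,1]$ and $\gamma=1/(2k^2)$.

**Proposition 2 (Localization).** *There are constants $\kappa\in(0,1)$ and $C_0\ge1$ such that the following holds for every $s\in(0,1]$. Let $\mu,\nu$ be probability measures with at most $k$ atoms on a space of dimension at most $k$. Suppose the weights of $\mu$ are at least $w/2$ and $\|\mu-\nu\|_*\le\kappa s^{2k-1}$. Then every atom of $\mu$ is within*

$$\min\{s/20,\ C_0\,s\max(s,\omega)^\gamma\}$$

*of an atom of $\nu$.* (Proof in Appendix B.3.)

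The factor $\max(s,\omega)^\gamma$ is what makes our bound sharp. Configurations with small $\omega$ are badly conditioned, but they are also localized more accurately, so they can be resolved with polynomials of lower degree.

For each $V$, let $\mathcal C_V$ be a grid of $n^{O(1)}$ probability measures with at most $k$ atoms in $V$, atom norms at most $2n$, and weights at least $w/2$. Take the grid so fine that every projected type $\mu_V$ has a *rounding* $\nu\in\mathcal C_V$ that moves each atom by at most $\Delta/n$ and satisfies $\|\mu_V-\nu\|_*\le\kappa\Delta^{2k-1}/4$. For $\nu\in\mathcal C_V$, put

$$r=\max\{\Delta,\ C_0s\max(s,\omega)^\gamma\},\qquad\Omega=\{y\in V:\operatorname{dist}(y,\operatorname{supp}\nu)\le r\}.$$

**Proposition 3 (Weighted Features).** *There is a constant $C_3$ such that, for each $\nu\in\mathcal C_V$, one can efficiently construct a weight function $W(\cdot)\ge0$ and an $n^{O(1)}$-Lipschitz map $\phi$ from $\Omega$ to a space of dimension $\lambda^{O(1)}$ with these properties.*

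1. *If $\mu$ has at most $k$ atoms, all in $\Omega$, then $O(\lambda/\varepsilon^2)$ samples from $P_\mu$ give an efficiently computable unbiased estimator of $W(\mu)\int\phi\phi^\top d\mu$. Its mean squared Frobenius norm is at most $n^{C_3}$.*
2. *If $\mu$ has weights at least $w$ and $0.9\Delta$-separated atoms, and $\nu$ is its rounding, then $W(\mu)\ge n^{-C_3}$.*
3. *If $A\subset\Omega$, $y\in\Omega\setminus A$, and $A\cup\{y\}$ is $\Delta/20$-separated, then some vector $f$ with $\|f\|\le n^{C_3}$ has $\langle f,\phi(y)\rangle=1$ and $\langle f,\phi(x)\rangle=0$ for all $x\in A$.*

(Proof in Appendix B.4.)

Set

$$\beta=\frac{w\,n^{-k-C_3}}{2\max_V|\mathcal C_V|},\qquad\eta=\frac{\beta\,n^{-2C_3}}{13}.$$

**Algorithm 1 (`FedResolve`).**

1. Compute a $\rho_*$-cover $\mathcal L$ by Proposition 1.
2. For each $V\in\mathcal V(\mathcal L)$ and $\nu\in\mathcal C_V$, use $n^{O(1)}$ fresh clients.
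   - **Clients.** Run the subspace test for $(V,\mathcal L,\rho_*)$ and the Fourier test for $(V,\nu)$ at level $\kappa\varepsilon$. If both pass, send the estimator of Proposition 3(1), computed from samples projected onto $V$. Otherwise send zero.
   - **Server.** Average and symmetrize the messages to obtain $\widehat M$. Take a grid in $\Omega$ whose image is a $\sqrt\eta$-net of $\phi(\Omega)$. Accept a grid point $y$ if
   $$\phi(y)^\top(\widehat M+2\eta I)^{-1}\phi(y)\le4/\beta.$$
3. Link accepted points that are at most $\Delta/5$ apart. Output the number $\widehat K$ of connected components and one point $\hat\theta_i$ from each.

### 4.3 Recovery Analysis

**Theorem 1 (Number of Clusters Inference).** *There is a constant $C$ such that the following holds whenever $N\ge CN_{\rm count}$. `FedResolve` uses at most $n^C$ clients and $n^C$ time. With probability at least $1-1/n$, it returns $\widehat K=K$ and, after relabeling, $\|\hat\theta_i-\theta_i\|\le\Delta/10$ for all $i$.* (Proof in Appendix B.5.)

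## 5 Lower Bounds and Cluster Memberships

**Theorem 2 (Optimality).** *For every $A\ge1$ there are $c>0$ and $n_0$, depending on $A,k,w$, with the following property. If $n\ge n_0$, $1/n\le\Delta\le1$ and $N\le cN_{\rm count}$, then there are two instances with different values of $K$ for which the complete data of any $G\le n^A$ clients have laws within total variation distance $1/n$.* (Proof in Appendix B.6.)

In both instances, all clients hold the same number of clusters. Revealing the local counts therefore does not help.

**Theorem 3 (Cluster Memberships).**

1. *If $N\ge CN_{\rm memb}$, a new client that receives $\mathcal L$ and the output of `FedResolve` can identify its cluster set in polynomial time with probability at least $0.9$.*
2. *If $N\le cN_{\rm memb}$, there is an instance in which no rule identifies a client's cluster set with probability above $0.6$, even when the centers and $\Pi$ are known.*

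(Proof in Appendix B.7.)

**Remark 2.** The counting threshold changes form at $\Delta_0=\lambda^{-(2k-1)/(2k-3)}$. Above $\Delta_0$, the exponent of $1/\Delta$ is $4$, whatever the value of $k$. Below $\Delta_0$, it is $4k-2$, and $N_{\rm memb}/N_{\rm count}\asymp\lambda^{4k-3}$. For example, take $k=2$ and $\Delta\le\lambda^{-3}$. Counting then takes order $\Delta^{-6}/\lambda^5$ samples per client, while memberships take order $\Delta^{-6}$.

## 6 Conclusions

We have determined, up to constant factors, the local sample sizes needed to count overlapping Gaussian clusters in a federation and to assign them to clients. Both thresholds are attained in polynomial time. The exponents depend on the number of clusters per client, while the global count and the dimension enter only through a logarithm. Limitations are discussed in Appendix C.

## References

- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC, 2025.
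- B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- D. K. Dennis, T. Li, V. Smith. Heterogeneity for the win: One-shot federated clustering. ICML, 2021.
- I. Diakonikolas, D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
- Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
- N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- É. Gassiat, Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.
- M. Goyal, Tarun S., R. Senapathi, A. Raman. Federated clustering with unknown local and global cluster cardinalities. arXiv:2609.36762, 2026.
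- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- Y. Hua, T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. ASSP*, 1990.
- M. Ibrahim, N. Gebraeel, W. Xie. A federated generalized expectation-maximization algorithm for mixture models with an unknown number of components. arXiv:2601.21160, 2026.
- S. Kunis, D. Potts. Stability results for scattered data interpolation by trigonometric polynomials. *SIAM J. Sci. Comput.*, 2007.
- J. B. Lasserre, E. Pauwels. The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.*, 2019.
- A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
- O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS, 2017.
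- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Y. Wei, X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.*, 2022.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Y. Zhang, Y. Zhang, Y. Lu, M. Li, X. Chen, Y.-m. Cheung. Asynchronous federated clustering with unknown number of clusters. AAAI, 2025.

---

## A Supplementary Theoretical Results

### A.1 Polynomials Vanishing on a Separated Set

Write $|f|_1$ for the sum of the absolute values of the coefficients of a polynomial $f$.

**Lemma 3.** *Let $m\le2k$, $L\ge1$ and $0<\varrho\le1$. Suppose $A\subset\mathbb R^m$ lies in $k$ balls of radius $\varrho$ with centers in $[-1,1]^m$. Let $y\notin A$, and suppose $A\cup\{y\}$ is $\varrho/L$-separated. Then there is a polynomial $f$ of degree at most $C_1L$ with $f(y)=1$, $f=0$ on $A$, and $|f|_1\le(2/\varrho)^{C_1L}$.*

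*Proof.* By taking a product, it suffices to treat one ball. Rescale it to the unit ball, so that the separation is $1/L$. We will find $f$ of degree $O(L)$ with $|f|_1\le C^L$. Undoing the rescaling then gives the claim.

Let $T_j$ be the Chebyshev polynomial of odd degree $j$, and define

$$\Lambda(x)=\left(\frac{T_j(\|x\|/4)}{j\|x\|/4}\right)^{2m}.$$

This is a polynomial of degree at most $D_0=2mj$, with $\Lambda(0)=1$ and $|\Lambda|_1\le C^j$. For $0<\|x\|\le4$, it satisfies $|\Lambda(x)|\le(4/(j\|x\|))^{2m}$.

Let $A'$ be a $1/L$-separated subset of the ball of radius $2$. At most $C2^{im}$ of its points are within $2^i/L$ of a given point. Hence the off-diagonal absolute row sums of the matrix $(\Lambda(x-x'))_{x,x'\in A'}$ are at most $C(L/j)^{2m}$. Choose $j=O(L)$ so that they are at most $1/2$. The inverse matrix then has $\ell_\infty$ operator norm at most $2$. Consequently, any values on $A'$ bounded by $b$ are interpolated by a polynomial $I$ of degree at most $D_0$ with $|I|_1\le C^Lb$.

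If $\|y\|\le2$, interpolate the desired values on $A\cup\{y\}$.

If $\|y\|>2$, put $g(x)=(\langle x,y\rangle/\|y\|^2)^{D_1}$. Then $g(y)=1$ and $|g|\le\|y\|^{-D_1}$ on $A$. Let $I$ interpolate $g$ on $A$. For a suitable $D_1=O(L)$,

$$|I(y)|\le C^L\|y\|^{D_0-D_1}\le1/2.$$

Take $f=(g-I)/(1-I(y))$. ∎

### A.2 Implicit Moment Tensors

**Lemma 4.** *Suppose clients have i.i.d. states, and each state determines a vector $v$ in the unit ball of $\mathbb R^m$. Suppose that, given its state, a client has $2\ell$ i.i.d. vectors $z_i$ with mean $v$ and second moment matrix at most $2I$. For any $\zeta\in(0,1)$, using $\operatorname{poly}(2^\ell,m,1/\zeta)$ clients and time, the server can represent a tensor $\widehat T$ such that*

$$\|\widehat T-\mathbb Ev^{\otimes\ell}\|_F\le\zeta$$

*with probability at least $1-\zeta$. It can evaluate $\widehat T$ on product tensors within the same time bound.*

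*Proof.* Let $J=\lceil12\ell^2/\zeta^2\rceil$. We construct matrices $Q_j$ acting on $(\mathbb R^m)^{\otimes j}$, each with at most $J$ orthonormal rows, starting from $Q_0=1$.

Put $B_j=Q_{j-1}\otimes I_m$ and $y=B_jv^{\otimes j}$. Given the state, $B_j(z_1\otimes\cdots\otimes z_j)$ has mean $y$ and mean squared norm at most $Jm2^j$. The outer product of two conditionally independent copies is unbiased for $\Sigma=\mathbb Eyy^\top$. By Chebyshev's inequality, a symmetrized average over polynomially many fresh clients gives $\|\widehat\Sigma-\Sigma\|\le1/J$, with failure probability at most $\zeta/(2\ell)$.

Let the columns of $U$ be the top $J$ eigenvectors of $\widehat\Sigma$, or all of them if there are fewer. Set $Q_j=U^\top B_j$. Since $\operatorname{tr}\Sigma\le1$, the discarded eigenvalues of $\widehat\Sigma$ are at most $2/J$. Hence the residual $e=(I-UU^\top)y$ satisfies $\mathbb Eee^\top\preceq(3/J)I$. Applying Cauchy–Schwarz to each coordinate of $v^{\otimes(\ell-j)}$ gives

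$$\big\|\mathbb E[e\otimes v^{\otimes(\ell-j)}]\big\|_F^2\le\frac3J\,\mathbb E\|v\|^{2(\ell-j)}\le\frac3J.$$

Let $T=\mathbb Ev^{\otimes\ell}$. Telescoping over $j$ yields

$$\|T-Q_\ell^\top Q_\ell T\|_F\le\ell\sqrt{3/J}\le\zeta/2.$$

Estimate $Q_\ell T$ to accuracy $\zeta/2$ by averaging $Q_\ell(z_1\otimes\cdots\otimes z_\ell)$ over fresh clients. Let $\widehat T$ be the image of this estimate under $Q_\ell^\top$. Only the matrices $U$ are stored, and each $Q_j$ is applied to a product tensor recursively. ∎

### A.3 Random Contractions

**Lemma 5.** *Fix $b\in(0,1]$. Let $v,v'$ be i.i.d. in the unit ball, with $\langle v,v'\rangle\ge0$ almost surely. Let $a$ be a unit vector with $\langle a,v\rangle\ge0$ almost surely and $\Pr(\langle a,v\rangle\ge b)\ge p>0$. Put $t=\lceil\log_2(2/p^2)\rceil$.*

*There is $C=C(b)$ with the following property. Suppose $\|\widehat T-\mathbb Ev^{\otimes(t+1)}\|_F\le C^{-t}$, and let $g_1,\dots,g_t$ be independent standard Gaussian vectors. Then $\hat\psi=\widehat T(g_1,\dots,g_t,\cdot)$ satisfies*

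$$|\langle a,\hat\psi\rangle|\ge(b/8)\|\hat\psi\|>0$$

*with probability at least $C^{-t}$.*

*Proof.* Put $\tau=2/b$, and define

$$\psi=\mathbb E_v\Big[v\prod_{i\le t}\langle g_i,v\rangle\Big],\qquad X=\tau^2\langle a,\psi\rangle^2-\|\psi\|^2.$$

First draw the $g_i$ from $\mathcal N(\tau a,I)$, and denote this expectation by $\mathbb E'$. Then

$$\mathbb E'\langle g_i,v\rangle\langle g_i,v'\rangle=Z:=\langle v,v'\rangle+\tau^2\langle a,v\rangle\langle a,v'\rangle\ge0.$$

Since $Z\ge4$ with probability at least $p^2$,

$$\mathbb E'X=\mathbb E\big[Z^t(Z-2\langle v,v'\rangle)\big]\ge\mathbb E[Z^t(Z-2)]\ge2p^24^t-2\cdot2^t\ge2.$$

Let $\Lambda$ be the likelihood ratio of the shifted law to the standard one. Under the standard law, Hölder's inequality gives

$$1\le\mathbb E[X\Lambda\mathbf 1_{X\ge1}]\le\|X\|_4\|\Lambda\|_4\Pr(X\ge1)^{1/2}.$$

Here $\|\Lambda\|_4=e^{3\tau^2t/2}$, and Minkowski's inequality gives $\|X\|_4\le e^{O(t)}$. Thus $\Pr(X\ge1)\ge e^{-O(t)}$. On this event,

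$$|\langle a,\psi\rangle|\ge(1+\|\psi\|)/(2\tau).$$

Finally, $\mathbb E\|\hat\psi-\psi\|^2=\|\widehat T-\mathbb Ev^{\otimes(t+1)}\|_F^2\le C^{-2t}$. For large $C$, Markov's inequality shows that $\|\hat\psi-\psi\|\le1/(4\tau)$ on at least half of the event $\{X\ge1\}$. There,

$$|\langle a,\hat\psi\rangle|\ge\frac{1+\|\psi\|}{4\tau}\ge\frac{\|\hat\psi\|}{4\tau}.\qquad∎$$

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\mathbb E\langle u,x\rangle^2=1+\int\langle u,\theta\rangle^2d\mu$. Since the weights are at least $w$, the subexponential norm of $\langle u,x\rangle^2$ is at most a constant times this mean. By Bernstein's inequality and a union bound, all the sample means have relative error at most $\min(\rho^2,1)/10$, except with the stated probability.

If all local centers are within $\rho$ of $V$, each true mean is at most $1+\rho^2$, and the client passes.

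Suppose a local center $\theta$ has $\operatorname{dist}(\theta,V)>B\rho$. Choose $y\in\mathcal L$ within $\rho$ of $\theta$. The corresponding $u$ satisfies

$$\langle u,\theta\rangle\ge\operatorname{dist}(y,V)-\rho\ge(B-2)\rho=2\rho/\sqrt w.$$

The true mean is then at least $1+4\rho^2$, and the client fails. ∎

*Proof of Lemma 2.* Write a projected sample as $P_V\theta_I+g$, where $I$ is its label and $g$ is standard Gaussian in $V$. The Hermite generating function, summed over multi-indices $a$, is

$$e^{\|\xi\|^2/2+\mathrm i\langle\xi,g\rangle}=\sum_a\frac{(\mathrm i\xi)^a}{a!}\mathrm{He}_a(g).$$

Each variable $\mathbf 1_{I=i}\mathrm{He}_a(g)$ has variance at most $a!$. With $N'$ samples, it follows that

$$\mathbb E\sup_{\|\xi\|\le1}|F(\xi)-\hat\mu_V(\xi)|\le k\sum_a(a!N')^{-1/2}\lesssim N'^{-1/2}.$$

Changing one sample changes the supremum by at most $2\sqrt e/N'$. By McDiarmid's inequality, the supremum is at most $\alpha/8$ with probability at least $1-e^{-t}$. Both implications follow, because $\hat\mu_V-\hat\nu$ is $3n$-Lipschitz. ∎

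**Convention on test errors.** The algorithm runs $n^{O(1)}$ tests, and this exponent does not depend on the constant in the lower bound for $N$. We choose that constant last. By Lemmas 1 and 2, we can then ensure that no test errs, except with probability $n^{-3}$.

In the analysis, a client counts as *passing* only if it passes and the necessary condition in the relevant lemma actually holds. The messages defined in this way agree with the real ones unless a test errs. Given the earlier rounds, they are i.i.d. across fresh clients. Given the type, passing is independent of the second half of the client's data.

We also use the following fact. Each $i\in[K]$ belongs to at most $K^{k-1}$ possible cluster sets. By Assumption 3,

$$\text{each }i\in[K]\text{ belongs to a cluster set }S_i\text{ of probability at least }n^{-k}.\tag{1}$$

### B.2 Proof of Proposition 1

Start with the $n$-cover $\{0\}$. We describe an improvement step and a pruning step. All radii that occur satisfy $\rho\gtrsim\Delta$.

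**Improvement.** Let $\mathcal L$ be a $\rho$-cover. Fix $V\in\mathcal V(\mathcal L)$ and put $P^\perp=I-P_V$. Associate with each client the matrix

$$v=\mathbf 1\{\text{passes the test for }(V,\mathcal L,\rho)\}\,(B\rho)^{-2}\int P^\perp\theta\theta^\top P^\perp\,d\mu(\theta).$$

It is positive semidefinite, and $\|v\|_F\le1$. We regard it as a vector in $\mathbb R^{d^2}$.

For a passing client, $(B\rho)^{-2}P^\perp(xx^\top-I)P^\perp$ is unbiased for $v$. Write $P^\perp x=P^\perp\theta+g$, where $\|P^\perp\theta\|\le B\rho$. Expanding the product shows that every unit linear functional of this estimator has variance $O(1+\rho^{-4})$. An average over $O(1+\rho^{-4})=O(\Delta^{-4})$ samples therefore has second moment matrix at most $2I$. A client can form $O(\lambda)$ independent such averages. Clients that fail use zero vectors.

Set $b=w/(4B^2)$, $p=n^{-k}/2$ and $b'=b/8$. By Lemma 4, the server can compute the tensor required by Lemma 5 with $n^{O(1)}$ clients and time.

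It then draws $n^{O(1)}$ contractions $\hat\psi$. For each, it symmetrizes the matrix $\hat\psi$, normalizes it to unit Frobenius norm if it is nonzero, and forms the span $U$ of the eigenvectors whose eigenvalues have modulus at least $b'/2$. Thus $\dim U\le4/b'^2$. The server adds to a new list a $(b'\rho/8)$-net of the ball of radius $n$ in $V+U$. After all $V$ are processed, the new list has size $|\mathcal L|^kn^{O(1)}$.

Fix a center $\theta_i$, and choose $V$ within $\rho$ of all centers in the set $S_i$ from (1). If $\|P^\perp\theta_i\|\le\rho/2$, the new list has a point within $\rho/2+b'\rho/8$ of $\theta_i$.

Otherwise, let $e$ be the unit vector along $P^\perp\theta_i$, and put $a=ee^\top$. Clients with cluster set $S_i$ pass with probability at least $1/2$, and then $\langle a,v\rangle\ge b$. By Lemma 5, with overwhelming probability some normalized contraction satisfies

$$b'\le|e^\top\hat\psi e|\le\|P_Ue\|^2+b'/2.$$

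Hence

$$\operatorname{dist}(\theta_i,V+U)\le\rho\sqrt{1-b'/2}\le(1-b'/4)\rho.$$

The new list is therefore a $(1-b'/8)\rho$-cover.

**Pruning.** A constant number of improvements turns a $\rho$-cover into a $\rho'$-cover $\mathcal L'$ with $\rho'=\rho/(4B)$. Ask each of $n^2$ fresh clients to report one $V\in\mathcal V(\mathcal L')$ for which it passes the test for $(V,\mathcal L',\rho')$. Such a $V$ exists by Lemma 1.

Except with probability $ne^{-n}$, every center is held by one of these clients. It is then within $\rho/4$ of a reported subspace. Take $\rho/4$-nets of the balls of radius $n$ in the reported subspaces. Their union is a $\rho/2$-cover of size at most $n^2(Cn/\rho)^k$.

This size bound does not depend on the previous list. We can therefore halve the radius $O(\lambda)$ times while keeping all lists polynomial in size. Setting the failure probability of each step to a sufficiently small inverse polynomial completes the proof. ∎

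### B.3 Proof of Proposition 2

Let $\mathcal Z=\operatorname{supp}\mu\cup\operatorname{supp}\nu$. There is $\xi$ with $\|\xi\|\le1/(2k)$ such that $z(x)=e^{\mathrm i\langle\xi,x\rangle}$ satisfies

$$c\min(\|x-y\|,1)\le|z(x)-z(y)|\le2\min(\|x-y\|,1)\qquad(x,y\in\mathcal Z).\tag{2}$$

Indeed, for $\xi$ uniform in that ball, each pair violates the lower bound with probability $O(c)$.

Any Laurent polynomial $f$ in $z$ with exponents in $[-2k,2k]$ satisfies

$$\Big|\int f(z(x))\,d(\mu-\nu)(x)\Big|\le|f|_1\,\kappa s^{2k-1}.\tag{3}$$

Fix an atom $\theta$ of $\mu$, and put $\varrho=\min_j|z(\theta)-z(c_j)|$. We may assume $\varrho>0$.

**First bound.** Choose a circle $\Gamma$ about $z(\theta)$, with radius in $[\varrho/4,\varrho/2]$, that stays at least $\varrho/(8k)$ away from the images of all atoms of $\mu$. This is possible because the other atoms exclude a set of radii of total length less than $\varrho/4$. Define

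$$q(z)=\prod_{x\in\mathcal Z}(z-z(x)),\qquad f(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{q(\zeta)-q(z)}{(\zeta-z)\,q(\zeta)}\,d\zeta.$$

Then $f$ is a polynomial of degree at most $2k-1$. It equals $1$ at the roots of $q$ inside $\Gamma$ and $0$ at those outside. Hence $\int f\,d(\mu-\nu)\ge w/2$.

Let $R_0=\min(\operatorname{diam}\operatorname{supp}\nu,1)$. On $\Gamma$, every factor of $q$ has modulus $\gtrsim\varrho$. The factor belonging to the $z(c_j)$ farthest from $z(\theta)$ has modulus $\gtrsim\max(\varrho,R_0)$. Since $\Gamma$ has length $O(\varrho)$,

$$|f|_1\lesssim\frac1{\varrho^{2k-2}\max(\varrho,R_0)}.$$

By (3), $\varrho^{2k-2}\max(\varrho,R_0)\lesssim\kappa s^{2k-1}$. For small $\kappa$, this and (2) give $\operatorname{dist}(\theta,\operatorname{supp}\nu)\le s/20$. They also give

$$\operatorname{dist}(\theta,\operatorname{supp}\nu)\lesssim\varrho,\qquad(\varrho/s)^{2k-2}\lesssim s/R.\tag{4}$$

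**Second bound.** We claim that

$$\varrho^{2k-2}\lesssim s^{2k-1}+\delta^2R^{2k-4}.\tag{5}$$

If $\delta=s$, this follows from $\varrho\lesssim s\le R$. Otherwise apply (3) to $f=\prod_j|z-z(c_j)|^2$, which is a Laurent polynomial on the unit circle. The product runs over all atoms of $\nu$ if there are fewer than $k$. If there are $k$, it omits one member of a closest pair. In either case $f\ge0$, $\int f\,d\nu\lesssim\delta^2R^{2k-4}$ and $\int f\,d\mu\gtrsim\varrho^{2k-2}$. This proves (5).

Combining (4) and (5),

$$(\varrho/s)^{2k-2}\lesssim\min\{s/R,\ s+\omega^2(R/s)^{2k-2}\}.$$

If $s/R\le\omega^{1/k}$, use the first term. Otherwise the second term is at most $s+\omega^{2/k}$. In both cases the minimum is $O(\max(s,\omega)^{1/k})$. Since $1/(k(2k-2))\ge\gamma$, the result follows. ∎

### B.4 Proof of Proposition 3

Identify $V$ with $\mathbb R^p$, where $p\le k$. Put $D=\lceil C_2r/\Delta\rceil$ for a large constant $C_2$. Since $s\le\lambda\Delta$,

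$$D\lesssim1+\lambda\max(s,\omega)^\gamma\lesssim\lambda.\tag{6}$$

We will define an $h$-Lipschitz map $Y:\Omega\to[-1,1]^m$, with $m\le2k$ and $h\le n$. The feature map is $\phi=(Y^a)_{|a|\le D}$, the vector of monomials in $Y$ of degree at most $D$. It has the stated dimension and Lipschitz bound.

**Case 1: $\omega\le s$.** Set $W=1$ and

$$Y(x)=(\cos hx_l,\ \sin hx_l)_{l\le p}.$$

Choose $h\in[1/(4D),1/(2D)]$ so that $\|Y(c_i)-Y(c_j)\|\ge c_*$ whenever $\|c_i-c_j\|_\infty>4D$. For such a pair and a uniformly random $h$, one of the phases $h(c_i-c_j)_l$ is uniform on an interval of length at least $1$. The pair thus fails with probability $O(c_*)$. For a small constant $c_*$, a valid $h$ is found by random trials.

Property 2 is immediate. For Property 1, each monomial of degree at most $2D$ in $Y$ is a combination of characters $e^{\mathrm i\langle\xi,x\rangle}$ with $\|\xi\|\le2Dh\le1$. The absolute values of the coefficients sum to at most $1$. Replacing each character by $F(\xi)$ gives an unbiased estimator bounded by $\sqrt e$.

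For Property 3, note that $\Delta/(8C_2)\le hr\le\Delta/(2C_2)$. Take $C_2$ so large that $2hr\le c_*/2$. Let $x$ and $x'$ lie within $r$ of $c_i$ and $c_j$, respectively.

- If $\|c_i-c_j\|_\infty\le4D$, then $h\|x-x'\|_\infty\le\pi$. Hence $\|Y(x)-Y(x')\|\ge(2/\pi)h\|x-x'\|$.
- Otherwise, $\|Y(x)-Y(x')\|\ge c_*/2$.

Thus the images of the points of $A\cup\{y\}$ are $ch\Delta$-separated, with $c$ independent of $C_2$. They lie in $k$ balls of radius $hr$. Apply Lemma 3 with $L=r/(c\Delta)$. If $C_2\ge C_1/c$, the polynomial has degree at most $D$ and coefficient norm at most $(C/\Delta)^D$.

Since $s\le\Delta^{1/k}$, (6) gives

$$D\log(C/\Delta)\lesssim\log(C/\Delta)+\lambda\Delta^{\gamma/k}\log(C/\Delta)\lesssim\lambda.$$

This proves Property 3.

**Case 2: $\omega>s$.** Now $\nu$ has exactly $k$ atoms. Also $R=\delta/\omega<1$, so $\operatorname{diam}\operatorname{supp}\nu\le R$. Note that $r\lesssim s\le R$. Put

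$$h=\frac1{R+r},\qquad Y(x)=h(x-c_1).$$

Since $\omega>1/n$, (6) gives

$$D\log(C/\omega)\lesssim\log(C/\omega)+\lambda\omega^\gamma\log(C/\omega)\lesssim\lambda.\tag{7}$$

We have $hr\gtrsim s\omega^\gamma/R\ge\omega^2$. Apply Lemma 3 with $L=20r/\Delta$. It gives a polynomial of degree at most $D$ and coefficient norm at most $(C/\omega^2)^D$. By (7), Property 3 holds.

To define $W$, choose a unit vector $u$ with $|\langle u,c_i-c_j\rangle|\ge c\|c_i-c_j\|$ for all pairs. A random $u$ works with probability at least $1/2$ when $c$ is small. Put $t=\langle u,Y\rangle$, and define the $k\times k$ matrices

$$H=\Big(\int t^{i+j}d\mu\Big)_{0\le i,j<k},\qquad H_l=\Big(\int Y_l\,t^{i+j}d\mu\Big)_{0\le i,j<k}.$$

Their entries involve only moments of degree at most $2k-1$. Set

$$W(\mu)=(\det H)^{2D+1}\ge0.$$

Let $e_0=(1,0,\dots,0)^\top$. For every $\mu$ with at most $k$ atoms and every $j\le2D$,

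$$W(\mu)\int Y_{l_1}\cdots Y_{l_j}\,d\mu=(\det H)^{2D+1-j}\;e_0^\top H\prod_{i=1}^j\big(\operatorname{adj}(H)H_{l_i}\big)\,e_0.\tag{8}$$

If $\det H=0$, both sides vanish. Otherwise $\mu$ has $k$ atoms, with distinct values $t_1,\dots,t_k$ of $t$. Let $\mathsf V$ be the Vandermonde matrix with columns $(1,t_i,\dots,t_i^{k-1})^\top$. Let $\mathsf P$ be the diagonal matrix of the weights, and $\mathsf Y_l$ that of the values of $Y_l$ at the atoms. Then

$$H=\mathsf V\mathsf P\mathsf V^\top,\qquad H^{-1}H_l=\mathsf V^{-\top}\mathsf Y_l\mathsf V^\top,\qquad\mathsf V^\top e_0=(1,\dots,1)^\top.$$

Substituting these identities proves (8).

For Property 1, let $|a|\le2k-1$. The statistic $h^{|a|}\mathrm{He}_a(x-c_1)$ is unbiased for $\int Y^ad\mu$. All atoms are within $O(1)$ of $c_1$, and $h\le1/s$, so its second moment is $O(s^{-(4k-2)})=O(\varepsilon^{-2})$. Also $|\int Y^ad\mu|\le1$. An average over a block of $\lceil\varepsilon^{-2}\rceil$ samples therefore has second moment $O(1)$.

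The right side of (8) is a product of $2D+2$ scalars or $k\times k$ matrices. Each entry of each factor is a polynomial of bounded degree, with bounded coefficients, in these moments. Estimate every occurrence of a moment from a separate block. By independence, the resulting product is unbiased and has second moment at most $C^D=n^{O(1)}$. It uses $O(D/\varepsilon^2)=O(\lambda/\varepsilon^2)$ samples. The same blocks can be used for all entries of $\phi\phi^\top$.

For Property 2, the hypothesis gives $\delta\ge0.8\Delta$, and rounding moves atoms by at most $\Delta/n$. Hence $|t_i-t_j|\gtrsim h\delta\gtrsim\omega$, and

$$\det H=\prod_i\pi_i\prod_{i<j}(t_i-t_j)^2\ge(c\omega)^{k^2}.$$

By (7), $W(\mu)\ge n^{-O(1)}$. ∎

### B.5 Proof of Theorem 1

Condition on the success of Proposition 1. The bound $N\ge C\lambda/\varepsilon^2$, for a large constant $C$, suffices for both tests and for Proposition 3(1). Surplus samples are ignored.

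Fix $(V,\nu)$, and let

$$A=\{P_V\theta_i:\operatorname{dist}(\theta_i,V)\le\Delta/40\}\cap\Omega.$$

Distinct centers within $\Delta/40$ of $V$ have projections at least $0.95\Delta$ apart. By Lemmas 1 and 2 and Proposition 2, every passing client has $\operatorname{supp}\mu_V\subseteq A$. The expected message is therefore

$$M=\int\phi\phi^\top d\sigma,\qquad\sigma=\mathbb E\big[\mathbf 1\{\text{pass}\}\,W(\mu_V)\,\mu_V\big],$$

where $\sigma$ is a nonnegative measure on $A$.

By Proposition 3(1) and Chebyshev's inequality, $n^{O(1)}$ clients give $\|\widehat M-M\|\le\eta$ for all pairs $(V,\nu)$, except with probability $n^{-2}$. On this event,

$$M+\eta I\preceq\widehat M+2\eta I\preceq M+3\eta I.$$

**Every accepted point is near a center.** Suppose an accepted $y$ has $\operatorname{dist}(y,A)\ge\Delta/20$. Take $f$ from Proposition 3(3). Then $f^\top Mf=0$, and Cauchy–Schwarz gives

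$$1=\langle f,\phi(y)\rangle^2\le\frac4\beta\,f^\top(\widehat M+2\eta I)f\le\frac{12\eta\,n^{2C_3}}\beta<1.$$

This is a contradiction. Hence $y$ is within $\Delta/20+\Delta/40<\Delta/10$ of a center.

**Every center is near an accepted point.** Fix $i$, and choose $V\in\mathcal V(\mathcal L)$ within $\rho_*$ of all centers in the set $S_i$ from (1). For some $\nu\in\mathcal C_V$, the probability that a client has cluster set $S_i$ and rounding $\nu$ is at least $n^{-k}/|\mathcal C_V|$. Such a client passes both tests with probability at least $1/2$. By Proposition 3(2), the point $x=P_V\theta_i\in\Omega$ has $\sigma(\{x\})\ge\beta$.

Thus $M\succeq\beta\phi(x)\phi(x)^\top$. Choose a grid point $y$ that is within $\Delta/20$ of $x$ and has $\|\phi(y)-\phi(x)\|\le\sqrt\eta$. An inverse-polynomial mesh ensures both conditions. Then

$$\|(\widehat M+2\eta I)^{-1/2}\phi(y)\|\le\beta^{-1/2}+1\le2\beta^{-1/2}.$$

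So $y$ is accepted, and it is within $\Delta/10$ of $\theta_i$.

Accepted points near the same center are at most $\Delta/5$ apart. Those near different centers are at least $4\Delta/5$ apart. Step 3 therefore returns exactly one component per center. All lists, grids and matrices have size $n^{O(1)}$, and the failure probabilities sum to less than $1/n$. ∎

### B.6 Proof of Theorem 2

Constants in this proof may also depend on $A$. Put $\ell=\lceil2(A+3)\log_2n\rceil$.

**Reduction.** It suffices to find $J\le n/2$ admissible types $\mu_1,\dots,\mu_J$ with disjoint supports, whose atoms together are $\Delta$-separated and obey the size bounds, and real numbers $a_j$ such that

$$\sum_ja_j=0,\qquad\max_j|a_j|=1,\qquad\Big\|\sum_ja_jP_{\mu_j}^{\otimes N}\Big\|_{L^1}\le n^{-A-1}.\tag{9}$$

After relabeling and possibly changing sign, assume $a_1=-1$. Put $b_1=1$ and $b_j=2$ for $j>1$. Define

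$$\Pi_0(\mu_j)=\frac{b_j}{2J-1},\qquad\Pi_1(\mu_j)=\frac{b_j+a_j}{2J-1}.$$

Every type that occurs has probability at least $1/n$. The type $\mu_1$ occurs only under $\Pi_0$, and all others occur under both, so the two instances have different values of $K$. By (9) and subadditivity of total variation, the laws of the data of $n^A$ clients are within $1/n$.

**Family 1: $N\le c\lambda/\Delta^4$.** Choose $d=\lfloor a\lambda\rfloor$, with the constant $a>0$ so small that

$$\binom{d+\ell}d\le\big(e(d+\ell)/d\big)^d\le\sqrt n.$$

Put $J=\lfloor\sqrt n\rfloor+1$ and $B_0=e^{2/a}$. By a volume bound, a ball of radius $B_0\Delta$ contains at least $B_0^d\ge J$ points that are $\Delta$-separated. Choose $x_1,\dots,x_J$ in such a ball, centered at distance $(B_0+1)\Delta$ from the origin. Put

$$\mu_j=\tfrac12\delta_{x_j}+\tfrac12\delta_{-x_j},\qquad b=\max_j\|x_j\|^2\lesssim\Delta^2.$$

All $2J$ atoms are $\Delta$-separated. Since $J>\binom{d+\ell}d$, there are $a_j$ with $\max_j|a_j|=1$ such that $\sum_ja_jf(x_j)=0$ for every polynomial $f$ of degree at most $\ell$. In particular, $\sum_ja_j=0$.

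Relative to $\mathcal N(0,I)$, the likelihood ratios of $P_{\mu_i}$ and $P_{\mu_j}$ have inner product $\cosh\langle x_i,x_j\rangle$. Hence

$$\Big\|\sum_ja_jP_{\mu_j}^{\otimes N}\Big\|_{L^1}^2\le\sum_{i,j}a_ia_j\cosh^N\langle x_i,x_j\rangle.$$

The Taylor terms of $\cosh^N$ of degree at most $\ell$ cancel in this sum. All Taylor coefficients are nonnegative, so on $[-b,b]$ the remainder is at most

$$2^{-\ell}\cosh^N(2b)\le2^{-\ell}e^{2Nb^2}.$$

For small $c$ we have $Nb^2\le\lambda$. The norm in (9) is then at most $J2^{-\ell/2}n\le n^{-A-1}$.

**Family 2: $N\le c\lambda/(\lambda\Delta)^{4k-2}$.** Work on the line. Let $\nu_0$ be uniform on $k$ distinct points of $[-1/2,1/2]$, with mean zero. The map from $k$ atoms and $k$ weights to the moments $m_0,\dots,m_{2k-1}$ has an invertible Jacobian at $\nu_0$, namely a confluent Vandermonde matrix with rescaled columns.

The analytic inverse function theorem gives complex measures

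$$\nu_\tau=\sum_{l=1}^k\pi_l(\tau)\delta_{x_l(\tau)}$$

for $\tau$ in a neighborhood of a closed disc $|\tau|\le\tau_0$. They have the same moments as $\nu_0$ through degree $2k-2$, and $m_{2k-1}(\tau)=m_{2k-1}(0)+\tau$.

The polynomial $f_l(x)=(x-x_l(0))\prod_{j\ne l}(x-x_j(0))^2$ is monic of degree $2k-1$, so $\int f_l\,d\nu_\tau=\tau$. Differentiating at zero gives

$$\pi_l(0)\,f_l'(x_l(0))\,x_l'(0)=1.$$

Thus every atom moves with positive speed. After shrinking $\tau_0$, we have $|x_l(\tau)|\le1$ and $|\pi_l(\tau)|\le1$ on the disc. For real $\tau$, we also have that $\nu_\tau$ is a probability measure with weights at least $w$, that $x_l'(\tau)\gtrsim1$, and that the ranges of different $x_l$ are a constant distance apart.

For $\sigma\in(0,1]$, dilate $\nu_\tau$ by $\sigma$, and let $p_\tau$ be its convolution with the standard normal density $\varphi$. Jensen's inequality gives $p_0\ge e^{-1/2}\varphi$. Since $\int p_\tau=1$, the Hermite expansion gives

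$$\int\frac{|p_\tau|^2}{p_0}=1+\int\frac{|p_\tau-p_0|^2}{p_0}\le1+\sqrt e\sum_{j\ge2k-1}\frac{\sigma^{2j}|m_j(\tau)-m_j(0)|^2}{j!}\le1+C\sigma^{4k-2}.\tag{10}$$

Put $J=\ell+2$, $\tau_j=j\tau_0/(2J)$ and $\sigma=C_4J\Delta$. If $\sigma>1$, then $\lambda\Delta\gtrsim1$. In that case $\lambda/(\lambda\Delta)^{4k-2}\lesssim\lambda/\Delta^4$, and Family 1 applies.

Otherwise, let $\mu_j$ be the dilation of $\nu_{\tau_j}$ by $\sigma$. For large $C_4$, all $kJ$ atoms are $\Delta$-separated. Choose $a_j$ with $\max_j|a_j|=1$ such that $\sum_ja_j\tau_j^i=0$ for $0\le i\le\ell$.

The ratio $p_\tau^{\otimes N}/p_0^{\otimes N}$ is analytic in $\tau$. By (10), its norm in $L^2(p_0^{\otimes N})$ is at most $\exp(CN\sigma^{4k-2})$ on the disc. For small $c$, this is at most $n$. By Cauchy's estimate, the Taylor remainder after degree $\ell$ has norm at most $2^{-\ell}n$ for $|\tau|\le\tau_0/2$. The lower-order terms cancel against the $a_j$. The norm in (9) is therefore at most $J2^{-\ell}n\le n^{-A-1}$.

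Since $N_{\rm count}$ is at most twice its larger term, one of the two families applies. ∎

### B.7 Proof of Theorem 3

**Part 1.** Since $N_{\rm memb}\ge N_{\rm count}$, Theorem 1 applies. Using the first half of its data, the new client finds a $V\in\mathcal V(\mathcal L)$ for which it passes the subspace test. By Lemma 1, with probability at least $1-1/n$, such a $V$ exists and all the client's centers are within $\Delta/40$ of it.

Using the second half, the client finds $\nu\in\mathcal C_V$ that passes the Fourier test at level $\kappa\Delta^{2k-1}$. Apply Lemma 2 with $t=3$, which requires only $O(\Delta^{-(4k-2)})$ samples. With probability at least $0.95$, such a $\nu$ exists and satisfies $\|\mu_V-\nu\|_*\le\kappa\Delta^{2k-1}$.

Apply Proposition 2 with $s=\Delta$, in both directions. The supports of $\mu_V$ and $\nu$ are within Hausdorff distance $\Delta/20$. Assigning each atom of $\nu$ to its nearest $\hat\theta_i$ therefore returns exactly the client's cluster set.

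**Part 2.** When the instance is known, other clients' data carry no information about a given client's type.

If $N\le c\lambda/\Delta^4$, take $\Pi$ uniform on Family 1, with $A=1$. The mutual information between a client's type and its data is at most

$$N\max_j\mathrm{KL}\big(P_{\mu_j}\,\|\,\mathcal N(0,I)\big)\le N\log\cosh b\le Nb^2/2\le\lambda/10.$$

Since $\log J\ge\lambda/2$, Fano's inequality bounds the success probability by $1/2$.

If $N\le c\Delta^{-(4k-2)}$, take $\Pi$ uniform on the dilations of $\nu_0$ and $\nu_{\tau_0/2}$ by $\sigma=C\Delta$. If this would give $\sigma>1$, then $\Delta\gtrsim1$ and the preceding case applies. For large $C$, the two supports are disjoint and their union is $\Delta$-separated. By (10), the $\chi^2$ divergence between the two laws of the client's data is at most $\exp(C'N\Delta^{4k-2})-1$. For small $c$, their total variation distance is at most $0.2$, so no rule succeeds with probability above $0.6$. ∎

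## C Limitations and Future Work

- **Fixed local structure.** The constants and polynomial exponents depend on $k$ and $w$, and they are large. `FedResolve` establishes attainability and is not a practical implementation. We do not determine the thresholds for growing $k$.
- **Worst-case sharpness.** The thresholds are sharp over the class in Section 3. The first lower bound uses $K\asymp\sqrt n$ and $d\asymp\log n$. The second uses $K\asymp\log n$ and $d=1$. Smaller subclasses can be easier.
- **Known weights.** The term $\lambda/\Delta^4$ remains necessary when all local weights are known and equal. The second lower bound uses unknown local weights.
- **Model and privacy.** We treat a common known covariance and $\Delta\le1$. The server uses only averaged statistics and reported subspace indices, but we make no differential privacy claim.
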